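# A characterization of the Gibbs-type location-scale normal mixtures that are consistent at every density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gibbs-type priors can be inconsistent when the data come from a diffuse distribution, and the usual remedy is to use them as mixing measures. We determine exactly when this remedy works for all densities. Consider a Gibbs-type location-scale mixture of normals on $\mathbb R^d$, with a base measure of full support and no upper bound on the number of components. Its posterior is weakly consistent at every density if and only if the Gibbs weights satisfy two explicit inequalities. No Kullback–Leibler, moment or smoothness assumption is made on the true density. Consistency holds in $L_1$ if $d=1$, or under a moment condition on the base measure met by all inverse Wishart laws. The Pitman–Yor, normalized generalized gamma and Gnedin priors satisfy both inequalities. If either fails then, at a residual set of densities, the posterior concentrates along a subsequence on the prior guess or on single normal densities. Finally, if the components share a bandwidth whose prior has enough mass near zero, Pitman–Yor and Gnedin mixtures reproduce the inconsistency of the unsmoothed prior at explicit compactly supported densities.

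*Key words and phrases:* Bayesian consistency, Density estimation, Gibbs-type priors, Mixture models, Total inconsistency, Universal consistency.

## 1 Introduction

This paper asks when a kernel removes the inconsistency of a Gibbs-type prior (Gnedin and Pitman, 2005). Such a prior is the law of a random probability measure $\tilde p=\sum_j\tilde p_j\delta_{Y_j}$, whose atoms are i.i.d. from a diffuse $P^*$ and independent of the weights. Its defining property is that the ties in a sample of size $n$ from $\tilde p$ produce a given partition, with block sizes $n_1,\dots,n_k$, with probability
$$V_{n,k}\prod_{j=1}^k(1-\sigma)_{n_j-1}.\tag{1}$$
Here $\sigma<1$ and $(a)_r=a(a+1)\cdots(a+r-1)$. The next draw is then a new value with probability $\alpha_{n,k}=V_{n+1,k+1}/V_{n,k}$.

De Blasi, Lijoi and Prünster (2013), following James (2008) and Jang, Lee and Lee (2010), studied the posterior when $\tilde p$ models data that are in fact i.i.d. from a diffuse $P_0$. If $\alpha_{n,n}\to\alpha$, it concentrates at
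$$\alpha P^*+(1-\alpha)P_0.\tag{2}$$
For the prior of Gnedin (2010) one has $\alpha=1$ and nothing is learned, which they called "total" inconsistency. They also argued that consistency is restored, as a rule, once $\tilde p$ is used as a mixing measure.

To examine this claim, let $\Theta$ be the set of pairs $\xi=(\mu,\Sigma)$ with $\mu\in\mathbb R^d$ and $\Sigma$ positive definite, and let $\phi_\xi$ be the corresponding normal density. The location-scale mixture model is
$$X_i\mid\xi_i\overset{\rm ind}{\sim}\phi_{\xi_i},\qquad \xi_i\mid\tilde p\overset{\rm iid}{\sim}\tilde p,\qquad \tilde f=\int\phi_\xi\,\tilde p(\mathrm d\xi).\tag{3}$$
Write $Q$ for the law of $\tilde f$, $Q_n$ for its posterior given $X_1,\dots,X_n$, and $f^*=\mathrm E\tilde f$ for the prior guess. Suppose that the data are i.i.d. from a law $P_0$ with density $f_0$. The posterior is weakly consistent at $f_0$ if $Q_n(U)\to1$ a.s. for each weak neighbourhood $U$ of $P_0$. It is $L_1$-consistent if the same holds for $L_1$ neighbourhoods.

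The existing theory rests on Schwartz (1965) and requires $f_0$ to lie in the Kullback–Leibler support of $Q$. This is so in Ghosal, Ghosh and Ramamoorthi (1999) and Lijoi, Prünster and Walker (2005), on which the claim above was based. It is also so in Tokdar (2006), Wu and Ghosal (2008) and, for Pitman–Yor location mixtures, Scricciolo (2014). Bariletto and Walker (2026) recently removed most restrictions on the prior for univariate location mixtures, while retaining Kullback–Leibler support and a logarithmic moment. The closest work on (3) is Canale and De Blasi (2017). They prove $L_1$-consistency for the Dirichlet process, at bounded and locally regular densities with more than two moments, under four tail conditions on $P^*$. They leave Gibbs-type priors open, because heavy-tailed weights defeat the sieve obtained by truncating $\tilde p$.

We show that the behaviour of (3) is decided by two conditions:
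$$\inf_{k\ge1}\Big(\frac{k!\,V_{2k,k}}{V_{k,k}}\Big)^{1/k}>0,\tag{G1}$$
$$\inf_{k\ge1}\Big(\frac{V_{k+1,k+1}}{V_{k,k}}\Big)^{1/k}>0.\tag{G2}$$
Both concern prediction after $k$ draws without ties. The first says that the chance of seeing no new value in the next $k$ draws is at least exponential in $k$. The second says the same of the chance that the next draw is new. If $P^*$ has full support and all $V_{n,k}$ are positive, exactly one of the following occurs.

1. Both conditions hold. The posterior is then weakly consistent at every density. It is also $L_1$-consistent if $d=1$ or if $P^*$ satisfies the moment condition (P) of Section 3.
2. Condition (G1) fails. At a residual set of densities, the posterior concentrates at $f^*$ along a subsequence.
3. Only (G2) fails. At a residual set of densities, the posterior concentrates on single normal densities along a subsequence.

The first case is a Bayesian counterpart of the universal consistency of kernel estimators (Devroye, 1983), and it includes Gnedin's prior. The third includes priors that are consistent at every discrete and every diffuse distribution when no kernel is used. We also show that component-specific scales matter. With a common bandwidth whose prior has enough mass near zero, the limit (2) can reappear at a compactly supported density.

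The positive result comes from splitting the sample. A small fraction of the observations carries all the irregularity of $f_0$, and we absorb it into the prior. The rest is handled by the testing method of Schwartz (1965) and Barron, Schervish and Wasserman (1999), with tests built from finitely many sets as in Yatracos (1985). The work lies in bounding how much the first group of observations can damage the prior. Separating a main part from a tail goes back to Freedman (1963). Our negative results use a category argument in the manner of Freedman (1965), and the mechanism in the second case is related to that of Freedman and Diaconis (1983).

Section 2 establishes a support property that survives updating. Section 3 contains the asymptotic results, Section 4 applies them to specific priors, and Section 5 discusses their scope. The technical proofs are in the Appendix.

## 2 Gibbs-type mixtures and their support after updating

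We assume throughout that $V_{n,k}>0$ for all $1\le k\le n$. This only excludes priors with a bounded number of components. In model (3) we also assume that $P^*$ has support $\Theta$. The letters $c$ and $C$ denote positive constants that may change from line to line.

For a finite set of indices $B$, put
$$f^*(x_B)=\int\prod_{i\in B}\phi_\xi(x_i)\,P^*(\mathrm d\xi).$$
This is a positive probability density, so the posterior is a.s. well defined whenever the data have a density.

Let $\rho$ be the partition generated by $\xi_1,\dots,\xi_m$, and let $K_m$ be its number of blocks. The posterior probability of $\rho$ is proportional to (1) times $\prod_{B\in\rho}f^*(X_B)$. Given the data and $\rho=\{B_1,\dots,B_k\}$, one has (Pitman, 1996)
$$\tilde p=\sum_{j=1}^kw_j\delta_{\xi_j^*}+\sum_lv_l\delta_{Y_l'}.\tag{4}$$
We call the $\xi_j^*$ *occupied* and the $Y'_l$ *unoccupied*. The law of the weights $(w,v)$ depends only on $\rho$. All atoms are independent of each other and of the weights. Each $Y'_l$ has law $P^*$, and $\xi_j^*$ has law $\prod_{i\in B_j}\phi_\xi(X_i)P^*(\mathrm d\xi)/f^*(X_{B_j})$.

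By (1), for nonnegative integers $r_j$ with sum $r$,
$$\mathrm E\Big[\prod_jw_j^{r_j}\,\Big|\,\rho\Big]=\frac{V_{m+r,k}}{V_{m,k}}\prod_j(n_j-\sigma)_{r_j}.$$
Hence the occupied mass $Z=\sum_jw_j$ is independent of the vector $(w_j/Z)$, which is Dirichlet with parameters $n_j-\sigma$. Let $Z_k$ have the law of $Z$ when $m=k$, and put $a_k=k(1-\sigma)$. The same formula gives
$$\mathrm EZ_k^r=(a_k)_r\frac{V_{k+r,k}}{V_{k,k}},\qquad \mathrm P(Z\in\mathrm dz\mid\rho)=\frac{z^{m-k}\,\mathrm P(Z_k\in\mathrm dz)}{\mathrm EZ_k^{m-k}}.\tag{5}$$
Since $(a_k)_k=e^{O(k)}k!$, condition (G1) is equivalent to $\mathrm EZ_k^k\ge e^{-Ck}$ for all $k$.

Three elementary facts about the kernel will be used. Let $\Phi_\xi$ be the law with density $\phi_\xi$, and let $s(\xi)^2$ be the smallest eigenvalue of $\Sigma$. Let $\Theta_R$ be the set of $\xi$ with $|\mu|\le R$ and all eigenvalues of $\Sigma$ at most $R^2$.

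**(N1)** For compact $D$ and $\eta>0$, there is $R$ such that $\Phi_\xi(D)\le\eta$ for all $\xi\notin\Theta_R$.

**(N2)** For every $b>0$ there is $c$ such that $f^*(x_B)\ge\prod_{i\in B}c\,e^{-b|x_i|^2}$ for all $B$ and $x_B$.

**(N3)** For $\xi\in\Theta_R$, one has $\phi_\xi(x)\le Cs(\xi)^{-d}e^{-|x|^2/(4R^2)}$ and $\Phi_\xi(|x|>r)\le Ce^{-r^2/(4R^2)}$.

For (N1), project on the principal axis if the largest eigenvalue is large, and use Chebyshev's inequality otherwise. For (N2), restrict the integral to a relatively compact open set of parameters with large eigenvalues. The bounds in (N3) are direct.

Full support says that the prior charges densities close to any finite mixture. The next result bounds this charge from below after $m$ observations from an unrelated density.

**Proposition 1.** *Assume (G1) and (G2). For every $\eta\in(0,1/2)$ there is $M<\infty$, depending only on $\eta$, $\sigma$ and the $V_{n,k}$, with the following property. Let $\bar g$ be any finite mixture of normal densities, let $D$ be compact, and let $X_1',X_2',\dots$ be i.i.d. from any density $g'$. Then a.s., for all large $m$,*
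$$Q\big(f\ge(1-\eta)^4\bar g\text{ on }D\,\big|\,X_1',\dots,X_m'\big)\ge e^{-Mm}.$$

The proof is in the Appendix. The essential point is that $M$ does not depend on $\bar g$, $D$ or $g'$. This is what replaces the Kullback–Leibler condition.

## 3 Posterior consistency of Gibbs-type mixtures

For $L_1$-consistency in dimension $d\ge2$ we use one condition on the base measure:
$$\int s(\xi)^{-r}P^*(\mathrm d\xi)\le e^{Cr^2}\qquad\text{for all }r\ge1.\tag{P}$$
It allows $\|\Sigma^{-1}\|$ to have log-normal tails. It holds whenever $\Sigma$ is inverse Wishart, whatever the degrees of freedom and the law of $\mu$ given $\Sigma$.

**Theorem 1.** *In model (3), assume (G1) and (G2). Then the posterior is weakly consistent at every density $f_0$ on $\mathbb R^d$. If moreover $d=1$ or (P) holds, then for every density $f_0$ and every $\delta>0$, a.s. for all large $n$,*
$$Q_n(\|f-f_0\|_1>\delta)\le e^{-n\delta^2/320}.$$

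Condition (P) is weaker than one of the four tail conditions of Canale and De Blasi (2017). The other three are not needed, nor is any of their conditions on $f_0$. The weights of $\tilde p$ may decay arbitrarily slowly, since the proof never truncates them.

*Proof of Theorem 1.* Fix $\delta\in(0,1)$, and write $P_f\psi=\int\psi f$. Let $\Psi_n$ be a deterministic family of at most $e^{n\delta^2/16}$ measurable functions with values in $[0,1]$, and put
$$H_n=\Big\{f:\max_{\psi\in\Psi_n}(P_0\psi-P_f\psi)\ge\delta\Big\}.$$
Let $\mathcal R_n$ be sets of densities such that, for some $\epsilon_0>0$ and all large $n$,
$$Q(\mathcal R_n\mid x_1,\dots,x_m)\le e^{-n}\tag{6}$$
whenever $m\le\epsilon_0n$ and this posterior is defined. We shall prove that, a.s. for large $n$,
$$Q_n(H_n\cup\mathcal R_n)\le e^{-n\delta^2/20}.\tag{7}$$

This suffices. For weak consistency take $\mathcal R_n=\emptyset$, and let $\Psi_n$ be a fixed finite family of continuous functions closed under $\psi\mapsto1-\psi$. If $d=1$ or (P) holds, Lemma 2 in the Appendix provides $\Psi_n$ and $\mathcal R_n$ such that $H_n\cup\mathcal R_n$ contains $\{\|f-f_0\|_1>4\delta\}$. Replacing $\delta$ by $\delta/4$ gives the stated bound.

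*Splitting the sample.* Choose $\eta\in(0,1/2)$ with $\eta-4\log(1-\eta)<\delta^2/40$, and take $M$ from Proposition 1. Then choose
$$0<\epsilon<\min\{\epsilon_0,\ \delta/3,\ \delta^2/(40M)\}.$$
Let $g$ be the normalized restriction of $f_0$ to a set $\{|x|\le R,\ f_0(x)\le R\}$ of probability greater than $1-\epsilon$. Then $g$ is bounded, has compact support $D$, and $f_0=(1-\epsilon)g+\epsilon g'$ for a density $g'$.

Generate the data by marking each index independently with probability $\epsilon$. Marked observations are drawn from $g'$ and the others from $g$. Let $W_n$ be the set of marked indices up to $n$, and let $m=|W_n|$, so that $m/n\to\epsilon$ a.s. Let $Q_n'$ be the posterior given $X_{W_n}$. Then
$$Q_n(H)=\frac{N_n(H)}{N_n},\qquad N_n(H)=\int_H\prod_{i\le n,\ i\notin W_n}\frac{f(X_i)}{g(X_i)}\,Q'_n(\mathrm df),$$
where $N_n$ is the integral over all densities. We condition on all marks and all marked observations. The unmarked observations remain i.i.d. from $g$, and eventually $m\le\min(\epsilon_0,1/2)\,n$.

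*The numerator.* Let $T_n$ be the event that, for each $\psi\in\Psi_n$, the average of $\psi$ over the unmarked observations is within $\delta/3$ of $P_g\psi$. By Hoeffding's inequality, $T_n^c$ has probability at most $2e^{n\delta^2/16-n\delta^2/9}$. So $T_n$ holds eventually.

If $f\in H_n$, some $\psi\in\Psi_n$ has $P_g\psi-P_f\psi\ge\delta-\epsilon\ge2\delta/3$. Hence $T_n$ has probability at most $e^{-n\delta^2/9}$ when the unmarked observations are drawn from $f$. By Fubini's theorem and (6), the conditional expectation of $1_{T_n}N_n(H_n\cup\mathcal R_n)$ is at most $e^{-n\delta^2/9}+e^{-n}$. Markov's inequality and the Borel–Cantelli lemma give, eventually,
$$N_n(H_n\cup\mathcal R_n)\le e^{-n\delta^2/10}.\tag{8}$$

*The denominator.* There is a finite normal mixture $\bar g$ with $\int g\log(g/\bar g)\le\eta$. Indeed, let $\phi$ be the standard normal density and $\bar g=(1-t)g_1+t\phi$, where $g_1$ is a finite normal mixture. Then
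$$\log(g/\bar g)\le-\log(1-t)+\frac{|g-g_1|}{t\phi}.$$
As $g/\phi$ is bounded, it is enough to take $t$ small and then $g_1$ close to $g$ in $L_1$.

By Proposition 1, eventually
$$N_n\ge e^{-Mm}(1-\eta)^{4n}\prod_{i\le n,\ i\notin W_n}\frac{\bar g(X_i)}{g(X_i)}.$$
The strong law of large numbers yields
$$\liminf_n n^{-1}\log N_n\ge-M\epsilon+4\log(1-\eta)-\eta>-\delta^2/20.$$
Together with (8), this proves (7). □

We now show that neither condition can be weakened. Call a nonempty set $\mathcal D$ of densities *admissible* if it is convex, translation invariant and closed in $L_1$, and its bounded compactly supported members are dense in it. The set of all densities is admissible. So is the set of all location mixtures of a fixed compactly supported $C^\infty$ density, whose members have uniformly bounded derivatives of each order. A subset of $\mathcal D$ is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, residual sets are dense.

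**Theorem 2.** *Consider model (3), and let $\mathcal D$ be admissible.*

(i) *If (G1) fails then, for all $f_0$ in a residual subset of $\mathcal D$, a.s.*
$$\limsup_nQ_n(\|f-f^*\|_1<\delta)=1\quad\text{for every }\delta>0.$$

(ii) *If (G1) holds and (G2) fails then, for all $f_0$ in a residual subset of $\mathcal D$, a.s.*
$$\limsup_nQ_n\Big(\inf_\xi\|f-\phi_\xi\|_1<\delta\Big)=1\quad\text{for every }\delta>0.$$

The density $f^*$ and the normal densities form a closed set with no compactly supported member, so they are nowhere dense in $\mathcal D$. Any other density is at positive Prokhorov distance from them. Theorems 1 and 2 therefore give the following characterization.

**Corollary 1.** *In model (3), the following are equivalent:*

(a) *conditions (G1) and (G2) hold;*

(b) *the posterior is weakly consistent at every density;*

(c) *the posterior is weakly consistent at every bounded $C^\infty$ density.*

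*If $d=1$ or (P) holds, they are also equivalent to $L_1$-consistency at every density.*

The reason for Theorem 2 is that $k$ remote outliers occupy $k$ distinct components. The rest of the data therefore faces the prior conditioned on $K_k=k$, exactly as if a diffuse sample had been observed without a kernel.

*Proof of Theorem 2.* Define $L=L_k\ge0$ by
$$\mathrm EZ_k^k=e^{-L^2k}\ \text{ in case (i)},\qquad \frac{V_{k+2,k+2}}{V_{k+1,k+1}}=e^{-L^2k}\ \text{ in case (ii)}.$$
There is a sequence $k\to\infty$ along which $L\to\infty$. All limits are taken along it, uniformly over $n\in[Lk/2,2Lk]$. Let $\mathcal U_\delta$ be the set of densities in the relevant conclusion, with $\delta\le1$.

Fix a bounded compactly supported $g\in\mathcal D$. Let $S$ be the event that $\{1\},\dots,\{k\}$ are blocks of the partition generated by $\xi_1,\dots,\xi_n$. Lemma 3 in the Appendix gives a finite convex combination $g'$ of translates of $g$, depending on $k$, with the following property. If $X_1,\dots,X_k$ are drawn from $g'$ and $X_{k+1},\dots,X_n$ from $g$, independently, then the posterior probability of $S$ has expectation at least $1-1/k$. Write $\mathrm E_0$ for expectation over such data. We first show that
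$$\mathrm E_0Q_n(\mathcal U_\delta)\to1.\tag{9}$$

Let $\mathrm P_k$ and $\mathrm E_k$ refer to the prior conditioned on $K_k=k$. Let $A$ be an event determined by the partition of $\xi_1,\dots,\xi_{2n}$, where $\xi_{n+1},\dots,\xi_{2n}$ are further draws from $\tilde p$. On $S$, the factors $f^*(X_i)$ with $i\le k$ are common to all partitions. Therefore
$$\mathrm P(A\mid S,X_1,\dots,X_n)=\frac{\mathrm E_k[1_{A\cap S}\Lambda]}{\mathrm E_k[1_S\Lambda]},\qquad\Lambda=\frac{\prod_Bf^*(X_B)}{\prod_{k<i\le n}g(X_i)},$$
where $B$ runs over the blocks of the partition of $\{k+1,\dots,n\}$. For each partition, $\mathrm E_0\Lambda\le1$, and $\Lambda\ge c^n$ by (N2). Hence
$$\mathrm E_0\,\mathrm P(A\mid S,X_1,\dots,X_n)\le C^n\,\frac{\mathrm P_k(A)}{\mathrm P_k(S)},\tag{10}$$
with $C$ depending only on $g$ and $P^*$.

*Case (i).* Since $\mathrm P(Z_k>1/2)\le2^ke^{-L^2k}\to0$, eventually
$$\mathrm P_k(S)=\mathrm E(1-Z_k)^{n-k}\ge2^{-n-1}.$$
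Take $A=\{K_{2n}\le2n-k\}$. Call $i$ a repeat time if $\xi_i$ equals an earlier draw. Under $\mathrm P_k$, a given set of $r$ times in $\{k+1,\dots,2n\}$ is the set of repeat times with probability
$$\frac{V_{2n,2n-r}}{V_{k,k}}\prod_{\text{repeat times }i}(i-1-\sigma K_{i-1})\le\frac{V_{2n,2n-r}}{V_{k,k}}(Cn)^r.$$
For the set $\{k+1,\dots,k+r\}$ this probability equals $(a_k)_rV_{2n,2n-r}/V_{k,k}$. It is also at most $\mathrm EZ_k^r$, which is at most $e^{-L^2k}$ if $r\ge k$. Once $a_k\ge1$, we have $(Cn)^r/(a_k)_r\le(Cn)^r/r!\le e^{Cn}$. Summing over at most $4^n$ sets gives
$$\mathrm P_k(A)\le C^ne^{-L^2k}\le C^ne^{-Ln/2}.$$
By (10), the posterior probability of $A$ tends to zero in mean.

Consider (4) for the first $n$ draws, and let $v_{\max}=\max_lv_l$. Given $\tilde p$ and these draws, the number of repeats is at least a $\mathrm{Binomial}(n,Z+v_{\max})$ variable minus one. Off $A$ it is smaller than $k$, and $k/n\to0$. Thus $Z+v_{\max}\to0$ in probability. Moreover,
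$$\|\tilde f-f^*\|_1\le2Z+\Big\|\sum_lv_l(\phi_{Y_l'}-f^*)\Big\|_1.$$
Let $\Gamma\subset\Theta$ be compact. Split each summand according to whether $Y_l'\in\Gamma$, and bound the variance of the first part pointwise. Given the weights, the expectation of the last norm is then at most
$$v_{\max}^{1/2}\int\sup_{\xi\in\Gamma}\phi_\xi(x)\,\mathrm dx+2P^*(\Gamma^c).$$
The integral is finite and $\Gamma$ is arbitrary, so (9) follows.

*Case (ii).* Let $w$ be the weight of $\xi_{k+1}$ under $\mathrm P_{k+1}$. It is the product of $Z_{k+1}$ and an independent $\mathrm{Beta}(1-\sigma,a_k)$ variable. Lemma 1 and (A1) in the Appendix give $\mathrm P(w\ge1-\delta/4)\ge e^{-Ck}$. Hence
$$\mathrm Ew^{n-k-1}\ge e^{-Ck}(1-\delta/4)^{n-k-1}.\tag{11}$$
Take $A=\{K_n\ge k+2\}$. Exchangeability bounds $\mathrm P_k(A)$ from above, and the partition in which $\{k+1,\dots,n\}$ is one block bounds $\mathrm P_k(S)$ from below:
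$$\mathrm P_k(A)\le n^2\frac{V_{k+2,k+2}}{V_{k,k}},\qquad\mathrm P_k(S)\ge\frac{V_{k+1,k+1}}{V_{k,k}}\,\mathrm Ew^{n-k-1}.$$
So the right side of (10) is at most $C^ne^{-Ln/2}$. The posterior thus concentrates on the partition with $k$ singletons and the block $\{k+1,\dots,n\}$.

Given this partition, the weight of the large block has the law of $w$ biased by $w^{n-k-1}$. By (11), it is at most $1-\delta/2$ with probability at most
$$e^{Ck}\Big(\frac{1-\delta/2}{1-\delta/4}\Big)^{n-k-1}\to0.$$
A mixture with one weight above $1-\delta/2$ lies in $\mathcal U_\delta$, so (9) holds again.

*The category argument.* Let $E_j$ be the event that $Q_n(\mathcal U_{1/j})>1-1/j$ for some $n\ge j$. Put
$$\mathcal O_j=\{f_0\in\mathcal D:P_0^\infty(E_j)>1-1/j\}.$$
The event $E_j$ is an increasing union of events depending on finitely many observations. Its probability is therefore lower semicontinuous in $f_0$, and $\mathcal O_j$ is open.

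To see that $\mathcal O_j$ is dense, take $f_0=(1-1/L)g+g'/L$. It belongs to $\mathcal D$ and tends to $g$. Mark the observations drawn from $g'$, and let $\tau$ be the time of the $k$th mark. By Chebyshev's inequality, $\tau\in[Lk/2,2Lk]$ with probability at least $1-4/k$. Given the marks, $X_1,\dots,X_\tau$ is a permutation of a sample of the kind considered in (9), and the posterior is symmetric in the data. Thus $Q_\tau(\mathcal U_{1/j})\to1$ in probability, and eventually $f_0\in\mathcal O_j$.

Finally, the events $E_j$ decrease. So each of them has probability one when $f_0\in\bigcap_j\mathcal O_j$. □

The priors in Theorem 1 can treat the irregular part of $f_0$ with components of their own scale. This is no longer possible in the location mixture
$$\tilde f=\int\phi_{(\mu,h^2I)}\,\tilde p(\mathrm d\mu),\tag{12}$$
where $\tilde p$ is a Gibbs-type measure on $\mathbb R^d$ and the bandwidth $h$ is independent of $\tilde p$. Let $g_\circ$ be the spherically symmetric density that gives mass $1/\log\log(1/r)$ to the ball $\{|x|\le r\}$, for $0<r\le e^{-e}$.

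**Theorem 3.** *In model (12), let $P^*$ have a continuous positive density. Assume that, for some $\beta\in(0,d)$ and all small $t$,*
$$\mathrm P(t/2\le h\le t)\ge\exp(-t^{-\beta}).\tag{13}$$
*Assume also (G1), and that $\alpha_{n,k}\to\alpha>0$ whenever $n\to\infty$ and $k/n\to1$. Let $f_0=(1-\epsilon)g+\epsilon g_\circ$, where $g$ is a bounded compactly supported density and $0<\epsilon\le1$. Then a.s. the posterior concentrates on every weak neighbourhood of $\alpha P^*+(1-\alpha)P_0$.*

Condition (13) holds in every dimension for half-Cauchy, gamma and log-normal priors on $h$. It holds for the inverse gamma prior on $h^2$ when $d\ge3$. The densities in the theorem are dense in $L_1$ among all densities. They have $\int f_0\log f_0=\infty$, so there is no conflict with results that assume Kullback–Leibler support.

*Proof of Theorem 3.* We show that the spike at the origin forces $h$ below the spacing of the data. Put $b_n=\epsilon n\log n/\log\log n$, and let $p_n$ be the marginal likelihood.

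Let $t=n^{-1/\beta}$, and let $r$ be the number of observations with $|X_i|\le t$. By Hoeffding's inequality, $r\sim\epsilon n/\log\log n$ a.s. Consider the partition in which these observations form one block and all others are singletons. It has $k=n-r+1$ blocks. By (5), its prior probability is
$$V_{k,k}\,\mathrm EZ_k^{r-1}\,\frac{(1-\sigma)_{r-1}}{(a_k)_{r-1}}\ge e^{-Cn}.$$
The three factors are bounded using, respectively, $\alpha>0$, condition (G1) with $r\le k$, and $(Cn)^j/j!\le e^{Cn}$.

For $h\in[t/2,t]$, each singleton has marginal density at least $c$, and the large block has marginal density at least $ct^d(ct^{-d})^r$. With (13), this gives
$$\log p_n\ge(d/\beta+o(1))\,b_n.\tag{14}$$

Now fix $\beta'\in(\beta,d)$. Put $t'=n^{-1/\beta'}$ and $u=\exp\{-\log n/(\log\log n)^2\}$. The number of observations with $|X_i|\le u$ is also asymptotic to $\epsilon n/\log\log n$. If $h\ge t'$, each of them has $f(X_i)\le(t')^{-d}$. The others have $f_0(X_i)\le Cu^{-d}$, and $n\log(1/u)=o(b_n)$. Furthermore,
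$$\int\prod_{i\le n:\,|X_i|>u}\frac{f(X_i)}{f_0(X_i)}\,Q(\mathrm df)$$
has expectation at most $2^n$, so it is eventually at most $3^n$. Thus $\{h\ge t'\}$ contributes at most $\exp\{(d/\beta'+o(1))b_n\}$ to $p_n$. By (14), its posterior probability tends to zero.

Let $\mu_1,\dots,\mu_n$ be the latent locations, let $\Delta_n=t'\log n$, and fix $\eta>0$. Suppose that $h<t'$ and that $|X_i-\mu_i|>\Delta_n$ for more than $\eta n$ indices. The likelihood given the latent variables is then at most
$$h^{-dn}\exp\{-\eta n\Delta_n^2/(2h^2)\}\le e^{-n}$$
for large $n$. As $p_n\ge1$ eventually, this event has vanishing posterior probability.

Next, a.s. only $o(n)$ observations lie within $2\Delta_n$ of another one. Indeed, a small ball around the origin contains an arbitrarily small fraction of the data. Outside a fixed ball $f_0$ is bounded, so the expected fraction of observations outside it with such a neighbour is $O(n\Delta_n^d)=O(n^{-c})$. Markov's inequality along $n=2^j$, with monotonicity in the sample size and in the radius, gives the a.s. statement.

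Two observations that are within $\Delta_n$ of their latent locations, and more than $2\Delta_n$ apart, have different latent locations. It follows that a.s., in posterior probability,
$$h\to0,\qquad K_n/n\to1,\qquad n^{-1}\textstyle\sum_i\delta_{\mu_i}\to P_0\ \text{ weakly}.$$

Condition on latent variables with these properties, write $k=K_n$, and use (4). The first two moments of $Z$ are $1-\alpha_{n,k}$ and $(1-\alpha_{n,k})(1-\alpha_{n+1,k})$, so $Z\to1-\alpha$. The expectation of $\sum_lv_l^2$ is the probability that the next two draws are new and equal, which is $O(1/n)$. Hence the unoccupied part of $\tilde p$ tends to $\alpha P^*$.

The normalized occupied part is Dirichlet, with total parameter $n-\sigma k\to\infty$. Since $k/n\to1$, its mean differs from $n^{-1}\sum_i\delta_{\mu_i}$ by $o(1)$ in total variation, so it tends to $P_0$. Thus $\tilde p$ tends to (2). Since $h\to0$, so does the law with density $\tilde f$. □

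## 4 Illustrations

**4.1. Priors with infinitely many components.** For the Pitman–Yor process with $\sigma\in[0,1)$ and $\theta>-\sigma$,
$$\frac{V_{2k,k}}{V_{k,k}}=\frac1{(\theta+k)_k},\qquad\alpha_{n,k}=\frac{\theta+k\sigma}{\theta+n}.$$
Both conditions hold, so Theorem 1 applies. If $\sigma>0$, Theorem 3 applies too, with $\alpha=\sigma$.

For the normalized generalized gamma process with $\sigma\in(0,1)$ and tilting parameter $\tau>0$ (Lijoi, Mena and Prünster, 2007),
$$V_{n,k}=\frac{\sigma^ke^{\tau^\sigma}}{\Gamma(n)}\int_\tau^\infty(1-\tau/y)^{n-1}y^{k\sigma-1}e^{-y^\sigma}\,\mathrm dy.$$
The first factor of the integrand is at most one, and it is at least $2^{-n}$ for $y\ge2\tau$. So $V_{n,k}=e^{O(n)}\Gamma(k)/\Gamma(n)$, which gives (G1) and (G2).

For a Dirichlet process with a gamma prior on its total mass $\theta$, one has $V_{n,k}=\mathrm E[\theta^k/(\theta)_n]$. Restricting to $\theta\in[k,2k]$ shows that $k!V_{2k,k}$ and $V_{k+1,k+1}$ are at least $e^{-Ck}$. Since $V_{k,k}\le1$, both conditions hold again.

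**4.2. Priors with finitely many components.** If $\sigma<0$, the number of components has a law $\pi$, and given that number the weights are symmetric Dirichlet with parameter $|\sigma|$. Given $x\ge k$ components,
$$V_{k,k}=\prod_{i=1}^{k-1}\frac{|\sigma|(x-i)}{|\sigma|x+i}=e^{O(k)},\qquad\frac{k!\,V_{2k,k}}{V_{k,k}}=\frac{k!}{(|\sigma|x+k)_k}=e^{O(k)}\Big(\frac kx\Big)^k,$$
uniformly in $x$. Put $\bar\pi(k)=\pi([k,\infty))$ and average over $\pi$. Condition (G2) becomes $\bar\pi(k+1)\ge e^{-Ck}\bar\pi(k)$. Condition (G1) becomes
$$\sum_{x\ge k}(k/x)^k\pi(x)\ge e^{-Ck}\bar\pi(k).$$
The terms with $x>C'k$ contribute at most $(C')^{-k}\bar\pi(k)$. So (G1) is equivalent to $\pi([k,Ck])\ge e^{-Ck}\bar\pi(k)$ for some $C$.

Combining the two, the location-scale mixture is weakly consistent at every density if and only if, for some $C$,
$$\pi\big((k,Ck]\big)\ge e^{-Ck}\,\bar\pi(k)\qquad\text{for all }k\ge1.\tag{15}$$

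De Blasi, Lijoi and Prünster (2013) study three choices of $\pi$ with $\sigma=-1$: the Poisson law, the geometric law and Gnedin's law $\pi(x)=\gamma(1-\gamma)_{x-1}/x!$, with $\gamma\in(0,1)$. Without a kernel these give $\alpha=0$, $\alpha\in(0,1)$ and $\alpha=1$ in (2). All three satisfy (15), since $\pi(k+1)/\bar\pi(k)$ decays at most polynomially. The differences between them therefore disappear in model (3).

For Gnedin's prior, $\alpha_{n,k}=k(k-\gamma)/\{n(n+\gamma)\}$. In the setting of Theorem 3 its location mixture is thus totally inconsistent, along the whole sequence of sample sizes.

**4.3. Two priors whose location-scale mixtures fail.** Let $\sigma<0$ and $\pi(x)\propto\exp(-x^\gamma)$, with $\gamma>1$. Theorem 2 of De Blasi, Lijoi and Prünster (2013) shows that, without a kernel, this prior is consistent at every discrete and every diffuse distribution. Condition (G1) always holds, but (G2) holds only for $\gamma\le2$. For $\gamma>2$, adding the kernel produces the collapse described in Theorem 2(ii).

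Next let $x_1=1$ and $x_{j+1}=\lceil\exp(x_j^2)\rceil$, and let $\pi$ spread mass $2^{-j}$ uniformly over the integers in $[x_j,x_{j+1})$. This $\pi$ is positive and nonincreasing, so it meets the sufficient condition of the same paper for consistency at discrete distributions. At $k=x_j$, however, $\pi([k,Ck])/\bar\pi(k)=O(ke^{-k^2})$ for every $C$. So (G1) fails, and Theorem 2(i) gives total inconsistency along a subsequence.

## 5 Concluding remarks

The consistency of a Gibbs-type prior at diffuse distributions and the consistency of its location-scale mixture at all densities are logically independent. The former asks that $\alpha_{k,k}$ tend to zero. The latter allows $\alpha_{k,k}$ to tend to one, but forbids it to vanish faster than exponentially. What a mixture needs is that a run of distinct values should not make the prior too certain about the number of components, in either direction.

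Our results have three limitations. They concern absolutely continuous $P_0$ only. In dimension $d\ge2$ the $L_1$ statement uses (P), and we do not know whether this can be dropped. Finally, Theorem 3 gives sufficient conditions for the failure of location mixtures, and does not classify them.

## Appendix

**A.1 Proof of Proposition 1.** We use the following bound. For $a>0$, $b\ge1$, $0\le b'\le b$ and $\eta\le1/2$,
$$\mathrm P\big(\mathrm{Beta}(a,b')\ge1-\eta\big)\ge c_a\,\eta^b/b.\tag{A1}$$
By stochastic ordering it suffices to take $b'=b$. One then integrates the density, noting that the beta function at $(a,b)$ is at most $1/a$.

Write $\bar g=\sum_{j=1}^J\omega_j\phi_{\zeta_j}$ with all $\omega_j>0$. Choose relatively compact neighbourhoods $O_j$ of $\zeta_j$ such that $\phi_\xi\ge(1-\eta)\phi_{\zeta_j}$ on $D$ for $\xi\in O_j$. It suffices to bound from below the probability that $\tilde p$ has $J$ distinct atoms, the $j$th lying in $O_j$ and having weight at least $(1-\eta)^3\omega_j$.

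We do so given the data and the partition $\rho$, uniformly in $\rho$. Let $k$ be its number of blocks. In this proof $C$ depends only on $\eta$, $\sigma$ and the $V_{n,k}$. The constants $c$ and the $o(m)$ terms may also depend on $P^*$, $\bar g$, $D$ and $g'$, but not on $\rho$.

First consider any partition of at most $2m$ indices with $J$ selected blocks, each of size at most $2J$. Their joint share of the occupied mass $Z$ is a beta variable. Its first parameter ranges over a finite set, and its second is at most $2(1+|\sigma|)m$. Their relative proportions form an independent Dirichlet vector, with parameters in a finite set. Both are independent of $Z$. By (A1), with conditional probability at least $e^{-Cm-o(m)}$ given $Z$,
$$\text{the $j$th selected block has weight at least }(1-\eta)^2\omega_jZ,\qquad j=1,\dots,J.\tag{A2}$$

*Case $k\le m/J$.* Here we create new components. Draw $J$ further values from $\tilde p$. Let $E$ be the event that they are distinct and new, and that the occupied mass after these draws is at least $1-\eta$. By (5) and $\mathrm EZ_k^{m-k}\le1$,
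$$\mathrm P(E\mid\rho)\ge\frac{V_{k+J,k+J}}{V_{k,k}}\cdot\frac{(a_k)_{m-k}}{(a_{k+J})_{m-k}}\cdot(1-\eta)^m\,\mathrm P(Z_{k+J}\ge1-\eta).$$
By (G2), the first factor is at least $e^{-CJ(k+J)}\ge e^{-Cm-o(m)}$. The second is at least
$$\exp\Big\{-J(1-\sigma)\sum_{0\le i<m}\frac1{1-\sigma+i}\Big\}=e^{-o(m)}.$$
The last probability is at least $e^{-C(m+J)}$, by Lemma 1 below.

Select the $J$ new singletons and apply (A2). Their atoms fall in $O_1,\dots,O_J$ with probability $\prod_jP^*(O_j)>0$, independently of the weights. The total probability is at least $e^{-Cm-o(m)}$.

*Case $k>m/J$.* Here we move existing components. More than $m/(2J)$ blocks have size at most $2J$. Call an observation regular if $|X_i'|\le R$ and $g'(X_i')\le R$. Choose $R\ge1$ so that, a.s. for large $m$, fewer than $m/(4J)$ observations are irregular. For large $m$ we can then select $J$ blocks $B_1,\dots,B_J$, of size at most $2J$, that contain only regular observations.

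For each fixed $B$, the ratio $f^*(X'_B)/\prod_{i\in B}g'(X'_i)$ has expectation at most one. There are at most $m^{2J}$ nonempty subsets of $\{1,\dots,m\}$ of size at most $2J$. By the Borel–Cantelli lemma, eventually all the corresponding ratios are at most $m^{2J+2}$. Hence $f^*(X'_{B_j})\le R^{2J}m^{2J+2}$.

Since $\phi_\xi(x)$ is bounded below for $\xi\in O_j$ and $|x|\le R$, the atom of $B_j$ lies in $O_j$ with conditional probability at least $cm^{-2J-2}$. By (5) and Lemma 1,
$$\mathrm P(Z\ge1-\eta\mid\rho)\ge\mathrm P(Z_k\ge1-\eta)\ge e^{-Cm}.$$
Together with (A2) and the independence in (4), this again gives $e^{-Cm-o(m)}$. Take $M=C+1$. □

**A.2 Auxiliary results.** The first lemma shows that (G1), which controls one moment of $Z_k$, also controls its law near one.

**Lemma 1.** *Under (G1), for every $\eta\in(0,1/2)$ there is $C$ such that $\mathrm P(Z_k\ge1-\eta)\ge e^{-Ck}$ for all $k\ge1$.*

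*Proof.* Put $\chi(u)=\log(1/u)$ if $\sigma\le0$, and $\chi(u)=u^{-\sigma/(1-\sigma)}$ if $\sigma>0$. We claim that $U=1-Z_k$ has law $(1-u)^{a_k-1}F(\mathrm du)$ on $[0,1)$, where
$$F(u):=F([0,u])=\int_{[0,\infty)}e^{-\lambda\chi(u)}\,\nu_k(\mathrm d\lambda),\qquad0<u<1,\tag{A3}$$
for some nonzero measure $\nu_k$.

This form is preserved under mixing. By Theorem 12 of Gnedin and Pitman (2005), the law of the ranked weights is a mixture of the laws listed below, and possibly of the law with a single atom. The latter gives $U=0$ and corresponds to $\lambda=0$.

- For $\sigma<0$, the weights are symmetric Dirichlet on $x$ components, and only $x\ge k$ is compatible with $K_k=k$. Then $U$ is $\mathrm{Beta}(\lambda,a_k)$ with $\lambda=(x-k)|\sigma|$, interpreted as zero if $x=k$.
- For $\sigma=0$, they are those of a Dirichlet process with total mass $\lambda$. Then $U$ is $\mathrm{Beta}(\lambda,a_k)$.
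- For $\sigma>0$, they are the normalized jumps of a $\sigma$-stable subordinator, conditioned on their sum $T$ being $t$.

The claim is immediate in the first two cases. In the third, let $f_T$ be the density of $T$. Ordered $k$-tuples of distinct weights have intensity proportional to $\prod_iw_i^{-1-\sigma}f_T(t(1-\sum_iw_i))$ (Perman, Pitman and Yor, 1992). Multiplying by $\prod_iw_i$ and integrating shows that $U$ has density proportional to $(1-u)^{a_k-1}f_T(tu)$. So $F(u)$ is proportional to $\mathrm P(T\le tu)$. This has the form (A3), because
$$\mathrm P(T\le y)=\int_0^1\exp\{-\kappa(v)\,y^{-\sigma/(1-\sigma)}\}\,\mathrm dv$$
for a positive function $\kappa$ (Kanter, 1975). The claim is proved.

By (A3), $\mathrm P(U\le\eta)>0$ for each $k$, so we may assume $a_k\ge1$. Let $\mathrm EZ_k^k\ge e^{-C_0k}$, and put $z=e^{-C_0}/2$. Then
$$F(1-z)\ge\mathrm P(Z_k\ge z)\ge e^{-C_0k}-z^k\ge\tfrac12e^{-C_0k},\qquad F(1-z/2)\le(2/z)^{a_k-1}.$$
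As $\eta<1-z<1-z/2$, there is $\tau\in(0,1)$, independent of $k$, with
$$\chi(1-z)=\tau\chi(\eta)+(1-\tau)\chi(1-z/2).$$
Hölder's inequality in (A3) gives $F(1-z)\le F(\eta)^\tau F(1-z/2)^{1-\tau}$. Thus $F(\eta)\ge e^{-Ck}$. Finally, $\mathrm P(U\le\eta)\ge(1-\eta)^{a_k-1}F(\eta)$. □

The next lemma uses only the independence structure of (4), so it holds for any law of the weights. In Theorem 1 it is applied with $\Psi_n=\{1_A:A\in\mathcal A_n\}$.

**Lemma 2.** *Suppose that $d=1$ or (P) holds. Fix a density $f_0$ and $\delta\in(0,1)$. There are $\epsilon_0>0$ and, for large $n$, families $\mathcal A_n$ of at most $e^{n\delta^2/16}$ Borel sets such that (6) holds for*
$$\mathcal R_n=\Big\{f:\|f-f_0\|_1>4\delta,\ \max_{A\in\mathcal A_n}\big(P_0(A)-P_f(A)\big)<\delta\Big\}.$$

*Proof.* Let $\eta=\delta/14$. Choose a cube $D$ with $P_0(D^c)\le\eta$, and take $R$ from (N1). We use small constants $\gamma$, $\gamma'$ and $\epsilon_0$, chosen in this order.

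Divide $D$ into $\lfloor(\gamma n)^{1/d}\rfloor^d$ equal cells, of side $\ell_n$. Since $\int|\nabla\phi_\xi|\le\sqrt d/s(\xi)$, Poincaré's inequality shows that $\phi_\xi$ is within $\eta$ in $L_1(D)$ of its cell averages whenever $s(\xi)\ge h_n:=C_d\ell_n/\eta$. Here $C_d$ depends only on $d$.

Call an atom $\xi$ *narrow* if $\xi\in\Theta_R$ and $s(\xi)<h_n$. Put $J_n=\gamma'n$ if $d=1$, and $J_n=\gamma'n/\log n$ if $d\ge2$. Call a mixing measure *good* if, after setting aside at most $J_n$ narrow atoms, the remaining narrow atoms have total weight at most $\eta$.

*Step 1: good measures give densities outside $\mathcal R_n$.* Let $f$ come from a good measure. We construct a function $\hat f$ and a set $E$, each from a fixed finite family, such that
$$P_0(E)\le\eta,\qquad\int_{D\setminus E}|f-\hat f|\le6\eta.\tag{A4}$$

Discard the atoms outside $\Theta_R$ and the narrow atoms not set aside. Each group costs at most $\eta$ in $L_1(D)$. Replace the non-narrow atoms in $\Theta_R$ by their cell averages. Then replace the resulting histogram by an element of an $\eta$-net of the subprobability histograms. These two steps cost at most $2\eta$, and the net has at most $(3/\eta)^{\gamma n}$ elements. It remains to treat the atoms set aside.

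If $d=1$, each of them puts all but $\eta$ of its mass within $h_n/\sqrt\eta$ of its mean. This interval meets a number of cells bounded in terms of $\eta$. Let $E$ be the union of these cells, and discard the atoms at cost $\eta$ on $D\setminus E$. There are at most $2^{\gamma n}$ possible sets $E$. Each has length at most $C\gamma'/\gamma$, so $P_0(E)\le\eta$ if $\gamma'$ is small.

If $d\ge2$, first take the atoms set aside with $s(\xi)\ge n^{-2}$. On this part of $\Theta_R$, the map $(w,\xi)\mapsto w\phi_\xi\in L_1$ has a Lipschitz constant polynomial in $n$. Each weighted component can therefore be replaced by an element of an $(\eta/n)$-net of size $n^C$, at total cost $\eta$.

Each of the other atoms set aside puts all but $\eta$ of its mass in a slab of width $2n^{-2}/\sqrt\eta$. Round the normal vector and the offset of this slab to accuracy $n^{-2}$. Its intersection with $D$ is then contained in one of $n^C$ fixed subsets of $D$ of volume $O(n^{-2})$. Let $E$ be the union of these subsets, and discard the atoms at cost $\eta$. The volume of $E$ is $O(1/n)$, so $P_0(E)\le\eta$ for large $n$.

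In both cases (A4) holds. The number of pairs $(\hat f,E)$ is at most $(6/\eta)^{\gamma n}e^{C\gamma'n}$, which is at most $e^{n\delta^2/16}$ for small $\gamma$ and $\gamma'$. Let $\mathcal A_n$ consist of the sets $A=\{f_0>\hat f\}\cap(D\setminus E)$. For the set attached to $f$,
$$P_0(A)-P_f(A)\ge\int_{D\setminus E}(f_0-\hat f)_+-6\eta\ge\int_{D\setminus E}(f_0-f)_+-12\eta\ge\tfrac12\|f_0-f\|_1-14\eta.$$
Hence $f\notin\mathcal R_n$.

*Step 2: the measure is good with high probability.* Let $m\le\epsilon_0n$, with $\epsilon_0\le\gamma'/2$. Condition on $x_1,\dots,x_m$, on the partition and on all weights. Put $q_n=P^*(s(\xi)<h_n)$, which tends to zero.

Call an unoccupied atom *light* if its weight is at most $\tau=2/(\gamma'n)$. Let $W$ be the total weight of the light narrow atoms. By independence and convexity, $\mathrm Ee^{tW/\tau}\le\exp\{q_n(e^t-1)/\tau\}$ for $t>0$. Taking $t=\log(1+1/q_n)$ gives, for large $n$,
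$$\mathrm P(W>\eta)\le\exp\big\{-\big(\eta\log(1/q_n)-1\big)\gamma'n/2\big\}\le e^{-2n}.$$
At most $\gamma'n$ atoms are occupied or not light. This settles the case $d=1$.

Let $d\ge2$. Since $h_n$ is of order $n^{-1/d}$, condition (P) and Markov's inequality give $q_n\le e^{-c\log^2n}$. Consider an atom occupied by $r$ observations. By (N2), (N3), the Cauchy–Schwarz inequality and (P), whatever these observations are, it is narrow with probability at most
$$C^r\int_{s(\xi)<h_n}s(\xi)^{-dr}P^*(\mathrm d\xi)\le e^{Cr^2}q_n^{1/2}.$$
So there are $c_1,c_2>0$ such that every unoccupied atom, and every atom with $r\le c_1\log n$, is narrow with probability at most $e^{-c_2\log^2n}$.

If $\epsilon_0\le c_1\gamma'/2$, at most $J_n/2$ atoms have $r>c_1\log n$. The other atoms that are occupied or not light number at most $n$. More than $J_n/2$ of them are narrow with probability at most
$$2^n\exp\{-c_2J_n(\log n)^2/2\}\le e^{-2n}$$
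for large $n$. Thus the measure fails to be good with probability at most $2e^{-2n}\le e^{-n}$. □

The last lemma produces observations that the posterior must place in separate components.

**Lemma 3.** *Let $g$ be a bounded compactly supported density, let $1\le k<N$, and let $\eta>0$. There is a finite convex combination $g'$ of translates of $g$ with the following property. Let $k<n\le N$, and draw $X_1,\dots,X_k$ from $g'$ and $X_{k+1},\dots,X_n$ from $g$, independently. Then the posterior probability that $\{1\},\dots,\{k\}$ are all blocks has expectation at least $1-\eta$.*

*Proof.* For $B\subset\{1,\dots,n\}$ put $r(B)=f^*(X_B)/\prod_{i\in B}f^*(X_i)$. Call $B$ *forbidden* if it meets $\{1,\dots,k\}$ and has at least two elements. Compare a partition containing forbidden blocks with the partition obtained by breaking them into singletons. Since all $V_{n,k}$ are positive, the posterior probability of the former is at most $C_N\prod r(B)$, where the product is over its forbidden blocks.

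The numbers of subsets and of partitions are bounded in terms of $N$. So it suffices to arrange, for a given $\eta'>0$, that each forbidden $B$ has $r(B)\le\eta'$ with probability at least $1-\eta'$.

Let $g'=T^{-1}\sum_{t=1}^Tg(\cdot-y_t)$. Take $T$ so large that $X_1,\dots,X_k$ come from different summands with probability at least $1-\eta'/2$. Condition on these distinct labels. We choose the $y_t$ successively.

Let $t$ be the largest label occurring in $B$. The other observations in $B$ have densities bounded by $\|g\|_\infty$. They lie in a compact set $D_t$ determined by $g$ and $y_1,\dots,y_{t-1}$, on which $f^*$ is bounded below. Integrating them out shows that the conditional expectation of $r(B)$ is at most
$$C_t\int\frac{g(x-y_t)}{f^*(x)}\int\Phi_\xi(D_t)\,\phi_\xi(x)\,P^*(\mathrm d\xi)\,\mathrm dx,$$
where $C_t$ does not depend on $y_t$.

By (N1), the contribution of $\xi\notin\Theta_R$ to the double integral is arbitrarily small for large $R$, uniformly in $y_t$. If $D$ is the support of $g$, the contribution of $\Theta_R$ is at most
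$$\|g\|_\infty\,\frac{\sup_{\xi\in\Theta_R}\Phi_\xi(y_t+D)}{\inf_{x\in y_t+D}f^*(x)}.$$
This tends to zero as $|y_t|\to\infty$, by (N3) and by (N2) with $b=1/(8R^2)$. We can thus choose $y_t$ so that the conditional expectation of $r(B)$ is at most $(\eta')^2/2$. Markov's inequality completes the proof. □
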